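# Two Directions Suffice: Optimal Complexity of a Regularized DRSOM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dimension-reduced second-order method (DRSOM) of Zhang, Ge, He, Jiang, Jiang and Ye solves a trust-region subproblem on the plane spanned by the gradient and the momentum. Its $O(\epsilon^{-3/2})$ iteration bound needs a Hessian approximation assumption, or else a corrector that may enlarge the plane to the whole space. We dispense with both. With a smaller radius and a diagonal shift of the $2\times2$ model, the method finds an $\epsilon$-stationary point in $O(\epsilon^{-7/4})$ iterations. An iteration costs three gradients, so this rate is optimal. An adaptive radius gives the same rate without knowledge of any Lipschitz constant, and recovers $O(\epsilon^{-3/2})$ whenever the assumption holds. The second-order condition in the subspace can be enforced at the cost of a factor $\sqrt{\log(1/\epsilon)}$. We also show that the original method, without the corrector, can take $\Omega(\epsilon^{-2})$ iterations.

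## 1 Introduction

We study the problem
$$
\min_{x\in\mathbb R^n} f(x),
$$
where $f$ is bounded below, may be nonconvex, and has an $L$-Lipschitz gradient and an $M$-Lipschitz Hessian. The goal is an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\epsilon$. Gradient descent finds one in $O(\epsilon^{-2})$ cheap iterations. Cubic regularization [17] needs only $O(\epsilon^{-3/2})$ iterations, but each solves an $n$-dimensional subproblem.

DRSOM [22] was designed to combine the two advantages. Let $g_k$ and $H_k$ be the gradient and the Hessian at $x_k$, and let $d_k=x_k-x_{k-1}$. The method minimizes the Taylor model over a ball in
$$
\mathcal L_k=\operatorname{span}\{g_k,d_k\}.
$$
Let $V_k$ be an orthonormal basis of $\mathcal L_k$ and put $\tilde H_k=V_kV_k^TH_kV_kV_k^T$. The main theorem of [22] uses the radius $2\sqrt\epsilon/M$ and assumes
$$
\|(H_k-\tilde H_k)d_{k+1}\|\le C\|d_{k+1}\|^2. \tag{1.1}
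$$
It concludes that $O(\epsilon^{-3/2})$ iterations give a point with gradient norm $O(\epsilon)$ and curvature at least $-3\sqrt\epsilon$ on the last subspace.

Smoothness does not imply (1.1). When the condition fails, the corrector of [22] adds directions until it holds, and the only bound given on their number is $n-1$. This leaves open what the two-dimensional method can guarantee by itself.

We show that it reaches the best rate available at a constant number of gradients per iteration, once the radius is reduced to order $\epsilon^{3/4}$ and the model Hessian is shifted by order $\epsilon^{1/4}$. The proof rests on the observation that $d_k^TH_{k-1}d_k/\|d_k\|$ is almost nonincreasing, and drops whenever the step turns or changes its length. Consecutive steps are therefore close on average. This forces the residual in (1.1) to be small on average.

### 1.1 Related Work

Minimizing a quadratic model on $\mathcal L_k$ was studied by Yuan and Stoer [21] as a form of the nonlinear conjugate gradient method. Tang, Toh, Xiao and Ye [19] developed a cubic-regularized DRSOM on manifolds. Without a condition such as (1.1), the bound for their practical version is $O(\epsilon^{-2})$. The methods of Lapucci et al. [12] and of Leggio and Scuppa [13], which work on the same plane, also have $O(\epsilon^{-2})$ bounds. To our knowledge, no better unconditional bound was known for a method that chooses both stepsizes from a quadratic model on $\mathcal L_k$.

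Other algorithms attain the exponent $7/4$. It was first obtained up to logarithmic factors [1, 2, 3], and Newton-CG methods with long inner loops match those bounds [7, 18]. Li and Lin [14] removed the logarithm by restarting, and Marumo and Takeda [15] removed the need to know $L$ and $M$. Recent work covers a restart-free momentum method [20] and gradient descent with a designed stepsize table [10].

Zhou [23] proved that this rate is optimal. Let $D$ bound the initial optimality gap, and let $\epsilon\le c\min\{\sqrt{LD},M^{1/3}D^{2/3},L^2/M\}$ for a small absolute constant $c$. Then every deterministic method using values and gradients needs $\Omega(DL^{1/2}M^{1/4}\epsilon^{-7/4})$ queries in sufficiently high dimension.

The ingredients of our subproblem have appeared before. A quadratic penalty replaces the ball in the radius-free variant of [22], and Curtis, Robinson, Royer and Wright [7] use a penalty and a ball together. Steps of length about $\epsilon^{3/4}$ also occur in the online-to-nonconvex conversion of [8].

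### 1.2 Our Contribution

- We remove both (1.1) and the corrector. The regularized DRSOM needs $O(DL^{1/2}M^{1/4}\epsilon^{-7/4})$ iterations as $\epsilon\to0$ (Theorem 1), which matches [23] in all four parameters. It is a descent method with no restart, inner loop or averaging of iterates.
- We give an adaptive version that knows none of $L$, $M$ and $C$. It always takes $O(\epsilon^{-7/4})$ iterations. If (1.1) holds along its run, it takes $O(\epsilon^{-3/2})$ iterations and meets the first- and second-order conclusions of [22] up to constants (Theorem 2).
- Without (1.1), we obtain both conclusions in $O(\epsilon^{-7/4}\sqrt{\log(1/\epsilon)})$ iterations, still using only two-dimensional subspaces (Theorem 3).
- We prove that some change to the method is necessary. The original two-dimensional iteration can need $\Omega(\epsilon^{-2})$ steps, even when every step passes the usual ratio test (Theorem 4).

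Section 2 describes the method and its basic properties. Section 3 proves the four theorems.

## 2 The Regularized DRSOM

### 2.1 Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $f_k=f(x_k)$, and $D=f(x_0)-\inf f$. We suppose that $\|\nabla f(x_0)\|>\epsilon$. From now on, $O(\cdot)$ hides only absolute constants in theorems and proofs.

**Assumption 1.** The gap $D$ is finite, and there are $L,M>0$ such that $\|\nabla^2f(x)\|\le L$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|$ for all $x,y$.

We use the standard consequences [16]
$$
\begin{aligned}
\|\nabla f(x+d)-\nabla f(x)-\nabla^2f(x)d\|&\le \tfrac M2\|d\|^2,\\
|f(x+d)-f(x)-\nabla f(x)^Td-\tfrac12d^T\nabla^2f(x)d|&\le\tfrac M6\|d\|^3.
\end{aligned}\tag{2.1}
$$

### 2.2 Overview of the Algorithm

Given a radius $\Delta>0$, set
$$
\eta=\epsilon/16,\qquad \mu=\eta/\Delta .
$$
Starting from $d_0=0$, the method computes
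$$
\alpha_k\in\arg\min_{\|\alpha\|\le\Delta}\ g_k^TV_k\alpha+\tfrac12\alpha^T(Q_k+\mu I)\alpha,
\qquad d_{k+1}=V_k\alpha_k,\qquad x_{k+1}=x_k+d_{k+1}. \tag{2.2}
$$
Here $Q_k$ is any symmetric matrix, of order at most two, with
$$
\|Q_k-V_k^TH_kV_k\|\le M\Delta/2. \tag{2.3}
$$

**Constructing the model.** Two Hessian-vector products give $Q_k=V_k^TH_kV_k$ exactly. Alternatively, for each column $v$ of $V_k$, replace $H_kv$ by $\frac2\Delta(\nabla f(x_k+\frac\Delta2v)-g_k)$ and symmetrize the resulting matrix. Each column has error at most $M\Delta/4$ by (2.1), so (2.3) holds without knowledge of $M$. An iteration then uses three gradients and stores a constant number of vectors.

When $L$ and $M$ are known, we run (2.2) with the fixed radius
$$
\Delta_*(M)=\min\Big\{\frac1{160}\Big(\frac{\epsilon}{M}\Big)^{1/2},\ \frac1{51}\Big(\frac{\epsilon^3}{ML^2}\Big)^{1/4}\Big\}.
$$
Otherwise we halve the radius when progress is too slow. Below, $\lambda_k$ is $\mu$ plus the multiplier of the ball constraint in (2.2).

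> **Algorithm 1: Regularized DRSOM with an adaptive radius**
>
> **Data:** a starting point, $\epsilon>0$, and any guess $M_0>0$.
>
> In stage $j=0,1,\dots$, use $\Delta=\Delta_j:=\frac{2^{-j}}{80}\sqrt{\epsilon/M_0}$. Relabel the current point as $x_0$ and set $d_0=0$. For $k=1,2,\dots$:
>
> 1. Compute $d_k$, $x_k$ and $\lambda_{k-1}$ by (2.2).
> 2. If $f_{k-1}-f_k<\frac13\lambda_{k-1}\|d_k\|^2$, start the next stage from $x_{k-1}$.
> 3. If $\|g_k\|\le\epsilon$, return $x_k$.
> 4. If $k\ge240\cdot4^j$ and $f_0-f_k<\epsilon\Delta k/72$, start the next stage from $x_k$.

### 2.3 Preliminaries

We first consider a fixed radius. Define
$$
\theta=\frac{2M\Delta}{\mu},\qquad \kappa=1+\frac L\mu,\qquad
B_k=H_k+V_k(Q_k-V_k^TH_kV_k)V_k^T .
$$
Then $V_k^TB_kV_k=Q_k$ and $\|B_k-H_k\|\le M\Delta/2$. The optimality conditions for a trust-region subproblem [6] give $\lambda_k\ge\mu$ with
$$
r_{k+1}:=g_k+(B_k+\lambda_kI)d_{k+1}\perp\mathcal L_k,\qquad Q_k+\lambda_kI\succeq0,\qquad(\lambda_k-\mu)(\Delta-\|d_{k+1}\|)=0. \tag{2.4}
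$$
Projecting onto $\mathcal L_k^\perp$ shows that $r_{k+1}=(I-V_kV_k^T)H_kd_{k+1}$. This is the vector on the left of (1.1), and $\|r_{k+1}\|\le L\|d_{k+1}\|$. Also, $g_k\ne0$ implies $d_{k+1}\ne0$. The lemmas below concern steps taken from points with nonzero gradient.

For $k\ge1$ put
$$
s_k=\|d_k\|,\qquad p_k=\lambda_{k-1}s_k\ge\mu s_k,\qquad u_k=\frac{d_k^TB_{k-1}d_k}{s_k}.
$$
By (2.4),
$$
u_k+p_k=-g_{k-1}^Td_k/s_k\ge0. \tag{2.5}
$$
Define the errors $\xi_k=g_k-g_{k-1}-B_{k-1}d_k$ and $\xi_k'=g_k-g_{k-1}-B_kd_k$. By (2.1), (2.3) and (2.4),
$$
g_k=r_k+\xi_k-\lambda_{k-1}d_k,\qquad \max\{\|\xi_k\|,\|\xi_k'\|\}\le M\Delta s_k=\tfrac12\theta\mu s_k\le\tfrac12\theta p_k. \tag{2.6}
$$

**Lemma 1 (Sufficient decrease).** If $\theta\le\frac12$, then
$$
f_{k-1}-f_k\ge\tfrac13p_ks_k\qquad\text{and}\qquad p_k\le\frac\eta4+\frac{3(f_{k-1}-f_k)}{\Delta}.
$$

*Proof.* By (2.5), $g_{k-1}^Td_k+\frac12d_k^TB_{k-1}d_k=-p_ks_k-\frac12u_ks_k\le-\frac12p_ks_k$. By (2.1) and (2.3), $f_k-f_{k-1}$ exceeds this model value by at most $\frac5{12}M\Delta s_k^2\le\frac5{48}p_ks_k$. This proves the first inequality.

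If $s_k=\Delta$, the second follows at once. Otherwise $p_k=\mu s_k$, and $p_ks_k/\Delta=p_k^2/\eta\ge p_k-\eta/4$. ∎

## 3 Convergence Results

We begin with three inequalities between consecutive steps. A weighted sum of them gives the global rate. The adaptive radius, the second-order condition and the lower bound follow in turn.

### 3.1 The Curvature along the Momentum

Assume $\theta\le\frac12$ and fix $k\ge1$. Abbreviate
$$
s=s_k,\quad s'=s_{k+1},\quad \bar s=\max\{s,s'\},\quad p=p_k,\quad p'=p_{k+1},\quad\lambda=\lambda_k .
$$
Let $v=d_k/s$. Choose a unit vector $w\in\mathcal L_k$ orthogonal to $v$ with $w^Td_{k+1}\ge0$, and write
$$
d_{k+1}=s'(v\cos\varphi+w\sin\varphi),\quad\varphi\in[0,\pi],\qquad g_k=-bv-\rho w .
$$
If $\mathcal L_k$ is a line, take $w=0$ and $\rho=\sin\varphi=0$. Since $r_k\perp v$, (2.6) gives
$$
|b-p|\le\tfrac12\theta\mu s,\qquad \tfrac34p\le b\le\tfrac54p,\qquad p\le\tfrac43\|g_k\|. \tag{3.1}
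$$
Let $a=v^TB_kv$, $c=w^TB_kv$ and $h=w^TB_kw$. Conditions (2.4) give $a+\lambda\ge0$, $(a+\lambda)(h+\lambda)\ge c^2$, and
$$
(a+\lambda)s'\cos\varphi+cs'\sin\varphi=b,\qquad cs'\cos\varphi+(h+\lambda)s'\sin\varphi=\rho. \tag{3.2}
$$
Identity (2.5) at index $k+1$ becomes
$$
u_{k+1}+p'=b\cos\varphi+\rho\sin\varphi. \tag{3.3}
$$
We measure the change of step by
$$
\gamma_k=p(1-\cos\varphi)+\mu(s'-s)^2/\bar s,
$$
and we put $G_k=\|g_{k-1}\|+\|g_k\|$, $z=\rho+cs$ and $\omega=\sqrt{\theta pG_k/2}$.

For the conjugate gradient method on a quadratic, consecutive gradients are orthogonal. The next lemma is the substitute for this fact in our setting.

**Lemma 2.** $|\rho z|\le\omega^2$.

*Proof.* We have $z=w^T(B_kd_k-g_k)=-w^Tg_{k-1}-w^T\xi_k'$. Let $\Pi=I-vv^T$. By (2.6), $-\rho w=\Pi g_k=r_k+\Pi\xi_k$. Since $r_k\perp g_{k-1}$,
$$
\rho z=g_{k-1}^T\Pi\xi_k-\rho\,w^T\xi_k'.
$$
Now use (2.6) and $|\rho|\le\|g_k\|$. ∎

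**Lemma 3 (Almost monotone curvature).** $u_{k+1}\le u_k-\frac12\gamma_k+6\theta G_k$.

*Proof.* We first show that
$$
u_{k+1}\le as-b(1-\cos\varphi)-\frac{\mu(s'-s)^2}{2\bar s}+\frac{\theta p}2+2\omega\sin\varphi. \tag{3.4}
$$

*Case 1: $z\le2\omega$.* Multiply the first equation of (3.2) by $s/s'$ and combine it with (3.3). As $\lambda=p'/s'$, we get
$$
u_{k+1}=as-\big((a+\lambda)s+b\big)(1-\cos\varphi)-\frac{(s'-s)(p'-b)}{s'}+z\sin\varphi .
$$
If $s\ne s'$, the shorter step is interior, so its multiplier equals $\mu$. Hence $(s'-s)(p'-p)\ge\mu(s'-s)^2$. Checking $s\le s'$ and $s>s'$ separately gives $s|s'-s|/s'\le(s'-s)^2/s'+s$. With (3.1), these facts yield
$$
\frac{(s'-s)(p'-b)}{s'}\ge\Big(1-\frac\theta2\Big)\frac{\mu(s'-s)^2}{s'}-\frac{\theta p}{2}.
$$
Since $a+\lambda\ge0$, inequality (3.4) follows.

*Case 2: $z>2\omega$.* Lemma 2 gives $|\rho|<\omega/2<z/4$, so $cs=z-\rho>3|\rho|$. Eliminating $\cos\varphi$ from (3.2) gives
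$$
(a+\lambda)\rho-cb=\big((a+\lambda)(h+\lambda)-c^2\big)s'\sin\varphi\ge0 .
$$
As $cb>0$, we conclude that $\rho>0$ and $(a+\lambda)s\ge csb/\rho>3b$. By (3.3),
$$
u_{k+1}-as\le-b(1-\cos\varphi)-\big[2b+\lambda(s'-s)\big]+\rho\sin\varphi .
$$
If $s'\ge s$, the bracket is at least $\mu(s'-s)$. If $s'<s$, then $\lambda=\mu$ and $2b\ge\frac32\mu s$, so the bracket is at least $\frac12\mu(s-s')$. Since $|s'-s|\le\bar s$, (3.4) holds again.

To finish, note that $as-u_k=v^T(\xi_k-\xi_k')\le\theta p$. Also $\sin^2\varphi\le2(1-\cos\varphi)$ gives
$$
2\omega\sin\varphi\le2\sqrt{\theta G_k\,p(1-\cos\varphi)}\le\tfrac14p(1-\cos\varphi)+4\theta G_k .
$$
Insert these bounds into (3.4), and use $b\ge\frac34p$ and $\frac32p\le2G_k$ from (3.1). ∎

The next lemma shows that $\gamma_k$ controls both the gradient and the curvature itself.

**Lemma 4.**
$$
\|g_k\|\le2p_k+\tfrac98\eta+\kappa^2\gamma_k+\tfrac12\theta G_k, \tag{3.5}
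$$
$$
|u_{k+1}-(p_k-p_{k+1})|\le6\kappa\gamma_k+2\theta G_k. \tag{3.6}
$$

*Proof.* Let $\delta=d_{k+1}-d_k$. Then
$$
\|\delta\|^2=(s'-s)^2+2ss'(1-\cos\varphi)\le2\bar s\gamma_k/\mu .
$$
The distance from the longer step to the line through the shorter one is $\bar s\sin\varphi$, so $\bar s\sin\varphi\le\|\delta\|$. Using $\mu\bar s\le\eta$, we obtain
$$
\mu\|\delta\|\le\sqrt{2\eta\gamma_k},\qquad\mu\|\delta\|\sin\varphi\le2\gamma_k. \tag{3.7}
$$

The second equation of (3.2) can be written as $2\rho=z+w^TB_k\delta+p'\sin\varphi$. We have $\|B_k\|\le L+\theta\mu/4\le\kappa\mu$. Multiplying by $\rho$ and applying Lemma 2 gives
$$
2\rho^2\le\omega^2+|\rho|\big(\kappa\mu\|\delta\|+p'\sin\varphi\big).
$$
Projecting (2.4) onto $\mathcal L_k$ gives $p'\le\|g_k\|+\kappa\mu s'$, while (2.6) gives $\|g_k\|\le\frac54p+Ls$. Thus $p'\sin\varphi\le\frac54p\sin\varphi+2\kappa\mu\|\delta\|$. Solving the quadratic inequality, we find
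$$
|\rho|\le\tfrac12\sqrt{\theta pG_k}+\tfrac58p\sin\varphi+\tfrac32\kappa\mu\|\delta\|. \tag{3.8}
$$

For (3.5), combine $\|g_k\|\le\frac54p+|\rho|$ with (3.7), (3.8) and
$$
\tfrac12\sqrt{\theta pG_k}\le\tfrac18p+\tfrac12\theta G_k,\qquad\tfrac32\kappa\sqrt{2\eta\gamma_k}\le\tfrac98\eta+\kappa^2\gamma_k .
$$
By (3.1) and (3.3), the left side of (3.6) is at most $\frac23\theta G_k+\gamma_k+|\rho|\sin\varphi$. Since $p\sin^2\varphi\le2\gamma_k$, (3.7) and (3.8) give
$$
|\rho|\sin\varphi\le\sqrt{\theta G_k\gamma_k/2}+\tfrac54\gamma_k+3\kappa\gamma_k\le\tfrac12\theta G_k+\big(\tfrac32+3\kappa\big)\gamma_k .
$$
As $\kappa\ge1$, (3.6) follows. ∎

### 3.2 Global Convergence Rate

Summing Lemma 3 shows that $\gamma_k$ is of order $\theta\|g_k\|$ on average, up to boundary terms. The term $\kappa^2\gamma_k$ in (3.5) can therefore be absorbed when $\theta\kappa^2$ is small. This determines the radius. Indeed, $\kappa^2\le4\max\{1,L^2\Delta^2/\eta^2\}$ gives
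$$
\Delta\le\Delta_*(M)\quad\Longrightarrow\quad200\,\theta\kappa^2=400M\Delta^2\kappa^2/\eta\le1. \tag{3.9}
$$
We suppress the boundary terms by tapering the sum over its first and last
$$
N=1+\lceil25\kappa\ln(10\kappa^2)\rceil
$$
indices.

**Lemma 5 (Sum of gradient norms).** Let $\Delta\le\Delta_*(M)$ and $T\ge2N$. If $g_0,\dots,g_{T-1}$ are nonzero, then
$$
\sum_{k=N}^{T-N}\|g_k\|\le\frac{\epsilon T}4+\frac{18(f_0-f_T)}\Delta .
$$

*Proof.* Let $\beta=1/(24\kappa)$ and
$$
q_k=\min\{1,(1+\beta)^{k-N},(1+\beta)^{T-N-k}\},\qquad0\le k\le T.
$$
These weights satisfy
$$
|q_{k+1}-q_k|\le\beta q_k,\qquad q_{k+1}-2q_k+q_{k-1}\le\beta^2,\qquad q_1=q_{T-1}\le\frac1{10\kappa^2}.
$$
For the second property, bound $q_{k\pm1}$ by the sequence that attains the minimum at $k$. For the third, use $\ln(1+\beta)\ge1/(25\kappa)$.

Unmarked sums below run over $1\le k\le T-1$. Put
$$
S=\sum q_k\gamma_k,\qquad W=\sum q_k\|g_k\|,\qquad \Gamma=\sum q_kG_k,\qquad P=\sum_{k=1}^Tp_k .
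$$
Lemma 3, summation by parts and (3.6) give
$$
\begin{aligned}
\tfrac12S&\le q_1u_1-q_Tu_T+\sum(q_{k+1}-q_k)u_{k+1}+6\theta\Gamma\\
&\le q_1u_1-q_Tu_T+\sum(q_{k+1}-q_k)(p_k-p_{k+1})+\tfrac14S+7\theta\Gamma .
\end{aligned}
$$
A second summation by parts turns the last sum into
$$
(q_1-q_0)p_1-(q_T-q_{T-1})p_T+\sum(q_{k+1}-2q_k+q_{k-1})p_k .
$$
By (2.5), $u_T+p_T\ge0$. Also $u_1+p_1=\|g_0\|$, because $d_1$ is parallel to $g_0$. Therefore $\frac14S\le q_1\|g_0\|+q_{T-1}p_T+\beta^2P+7\theta\Gamma$, and so
$$
\kappa^2S\le\tfrac25(\|g_0\|+p_T)+\tfrac1{144}P+28\kappa^2\theta\Gamma .
$$

Now sum (3.5) with the weights $q_k\le1$. By (3.9), $(28\kappa^2+\frac12)\theta\le\frac16$. Hence
$$
W\le\big(2+\tfrac1{144}\big)P+\tfrac98\eta T+\tfrac25\|g_0\|+\tfrac16\Gamma .
$$
Here $\Gamma\le3W+\frac1{10}\|g_0\|$, and $\|g_0\|=u_1+p_1\le\kappa\eta+P\le\frac14\eta T+P$. It follows that $\frac12W\le3P+\frac54\eta T$.

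Finally, Lemma 1 gives $P\le\frac14\eta T+3(f_0-f_T)/\Delta$. Thus $W\le4\eta T+18(f_0-f_T)/\Delta$. Since $q_k=1$ for $N\le k\le T-N$, the claim follows. ∎

**Theorem 1.** Let Assumption 1 hold, and run (2.2) with a fixed radius $\Delta\le\Delta_*(M)$. If $T\ge4N$, $g_0\neq0$, and $\|g_k\|>\epsilon$ for $1\le k<T$, then
$$
f_0-f_T>\epsilon\Delta T/72. \tag{3.10}
$$
In particular, let $\Delta=\Delta_*(M)$ and $K=1+(L^2/(M\epsilon))^{1/4}$. The method reaches an $\epsilon$-stationary iterate within
$$
O\left(\frac{DL^{1/2}M^{1/4}}{\epsilon^{7/4}}+\frac{DM^{1/2}}{\epsilon^{3/2}}+K\ln(2K)\right)
$$
iterations.

*Proof.* The sum in Lemma 5 has more than $T/2$ terms, and each exceeds $\epsilon$. This gives (3.10). Since $f_0-f_T\le D$, an $\epsilon$-stationary iterate appears within $\max\{4N,\lceil72D/(\epsilon\Delta)\rceil\}$ steps. For $\Delta=\Delta_*(M)$ we have
$$
1/\Delta\le160K\sqrt{M/\epsilon},\qquad\kappa\le K, \tag{3.11}
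$$
which gives the stated bound. ∎

The first term dominates as $\epsilon\to0$. With finite differences, (2.2) is a deterministic gradient method, so by [23] this term is optimal up to an absolute constant. Lemma 5 also controls the typical iterate. Once $T\ge\max\{4N,72D/(\epsilon\Delta)\}$, the mean of $\|g_k\|$ over $N\le k\le T-N$ is at most $\epsilon$.

### 3.3 The Adaptive Radius

We now show that one algorithm achieves both the unconditional rate and the rate of [22]. As in that paper, (1.1) matters only at steps with a small multiplier.

**Theorem 2.** Let Assumption 1 hold, and put $\bar M=\max\{M,M_0\}$.

(a) Algorithm 1 returns an $\epsilon$-stationary point after solving at most
$$
O\left(\frac{DL^{1/2}\bar M^{1/4}}{\epsilon^{7/4}}+\frac{D\bar M^{1/2}}{\epsilon^{3/2}}+\frac{\bar M}{M_0}\Big(1+\frac{L}{\sqrt{\bar M\epsilon}}\Big)\right)
$$
subproblems.

(b) Suppose in addition that (1.1) holds at every step with $\lambda_k\|d_{k+1}\|\le\epsilon/2$. Then the number of subproblems is also
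$$
O\left(\frac{D(\bar M+C)^{1/2}}{\epsilon^{3/2}}+\frac{\bar M+C}{M_0}\right),
$$
and the returned point $x_k$ satisfies
$$
V_{k-1}^TH_kV_{k-1}\succeq-\Big(80\sqrt{\bar M+C}+M/\sqrt{M_0}\Big)\sqrt\epsilon\,I .
$$

*Proof.* Line 2 ensures that accepted steps decrease $f$. Let $D_j$ be the decrease in stage $j$, so that $\sum_jD_j\le D$. By line 4, stage $j$ has at most $1+240\cdot4^j+72D_j/(\epsilon\Delta_j)$ steps. If $J$ is the last stage, the total is at most
$$
\frac{72D}{\epsilon\Delta_J}+322\Big(\frac{\Delta_0}{\Delta_J}\Big)^2. \tag{3.12}
$$
It remains to show that a last stage exists and to bound its radius from below.

(a) Suppose $\Delta_j\le\Delta_*(\bar M)$. Then $\theta\le\frac12$, so line 2 never applies by Lemma 1. Implication (3.9) with $\bar M$ in place of $M$ gives $\kappa^2\le\eta/(400M_0\Delta_j^2)=4^j$. Since $\ln(10\kappa^2)\le2.31\kappa$, we have $4N\le240\kappa^2\le240\cdot4^j$. Thus line 4 never applies, by (3.10).

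Such a stage is therefore the last one. As $\Delta_0\ge\Delta_*(\bar M)$, we get $\Delta_J\ge\Delta_*(\bar M)/2$. Substitute this into (3.12).

(b) Suppose $\Delta_j\le\frac18\sqrt{\epsilon/(M+C)}$. Again $\theta\le\frac12$, and line 2 never applies. If $p_k\le\epsilon/2$, then (1.1) and (2.6) give
$$
\|g_k\|\le p_k+(M+C)\Delta_j^2\le\epsilon,
$$
and the algorithm stops. Every other step has $p_k>\epsilon/2>\mu\Delta_j$. It lies on the boundary and decreases $f$ by at least $\epsilon\Delta_j/6$, so line 4 never applies. Hence $\Delta_J\ge\frac1{80}\sqrt{\epsilon/(\bar M+C)}$, and (3.12) gives the count.

At the returned point, the component of (2.6) along $d_k$ gives $p_k\le\epsilon+M\Delta_J^2$. The multiplier $\lambda_{k-1}$ equals $\mu$ or $p_k/\Delta_J$, so $\lambda_{k-1}\le\epsilon/\Delta_J+M\Delta_J$. Since $\|H_k-B_{k-1}\|\le\frac32M\Delta_J$, (2.4) yields
$$
V_{k-1}^TH_kV_{k-1}\succeq-(\epsilon/\Delta_J+3M\Delta_J)I .
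$$
The lower bound on $\Delta_J$ and the inequality $\Delta_J\le\Delta_0$ finish the proof. ∎

### 3.4 The Second-Order Condition

Without (1.1), the optimality conditions bound the negative curvature only at the scale $\mu$, which is of order $\epsilon^{1/4}$. We recover the scale $\sqrt\epsilon$ by adding the usual negative curvature step. Repeat the following.

1. Run (2.2) from zero momentum until the first $k\ge1$ with $\|g_k\|\le\epsilon$. If $g_0=0$, take $\mathcal L_0=\{0\}$ and $x_1=x_0$.
2. If $V_{k-1}^TH_kV_{k-1}\succeq-\sqrt{M\epsilon}\,I$, stop. This test takes at most two Hessian-vector products.
3. Otherwise choose a unit vector $v\in\mathcal L_{k-1}$ with $v^TH_kv\le-\sqrt{M\epsilon}$ and $g_k^Tv\le0$. Start the next run from $x_k+2\sqrt{\epsilon/M}\,v$.

**Theorem 3.** Let Assumption 1 hold, let $K$ be as in Theorem 1, and put $\Lambda=\ln(10K^2)$. With $\Delta=\Delta_*(M)/\sqrt\Lambda$, this procedure stops after
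$$
O\Big(\big(1+DM^{1/2}\epsilon^{-3/2}\big)K\sqrt\Lambda\Big)
$$
iterations, at a point with $\|g_k\|\le\epsilon$ and $V_{k-1}^TH_kV_{k-1}\succeq-\sqrt{M\epsilon}\,I$.

*Proof.* By (2.1), step 3 decreases $f$ by at least $(2-\frac43)\epsilon^{3/2}M^{-1/2}$. The runs do not increase $f$, so there are at most $R=1+\frac32DM^{1/2}\epsilon^{-3/2}$ of them.

By (3.10), a run that decreases $f$ by $D'$ has at most $4N+72D'/(\epsilon\Delta)$ iterations. The total is at most $4NR+72D/(\epsilon\Delta)$. By (3.11), $1/\Delta\le160K\sqrt{\Lambda M/\epsilon}$ and $\kappa\le1+(K-1)/\sqrt\Lambda\le K$. Hence $N=O(\Lambda+K\sqrt\Lambda)=O(K\sqrt\Lambda)$, and the bound follows. ∎

To test the whole space, one can replace step 2 by a randomized Lanczos iteration [11], as in [3, 18]. We do not pursue this here.

### 3.5 A Lower Bound for the Original DRSOM

Finally we consider the iteration of [22] without its corrector. This is (2.2) with $\mu=0$, exact $Q_k$, and radii $\Delta_k$.

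We follow the strategy of Cartis, Gould and Toint [4], who prescribe a trajectory and then fit a function to it. Their slow example for Newton's method uses long steps, which a radius of order $\sqrt\epsilon$ rules out. Ours has short steps, and is built on a chain quadratic of the type used in [16].

**Theorem 4.** For every sufficiently small $\epsilon$ there is a smooth function $f$ on $\mathbb R^n$, with $n=\lceil\epsilon^{-2}\rceil+1$, that satisfies Assumption 1 with $L,M,D=O(1)$ and has the following property. From $x_0=d_0=0$ and with any radii $\Delta_k\ge2\epsilon^{2/3}$, the original iteration satisfies $\|g_k\|\ge\epsilon$ for all $k<\epsilon^{-2}$. At each of these steps, the ratio of actual to predicted decrease is $1+O(\epsilon^{2/3})$.

The theorem covers every radius of order $\sqrt\epsilon$, and rescaling $\epsilon$ covers any constant multiple of the tolerance. It also covers adaptive rules that start from such a radius and never shrink it when the ratio is close to one. For standard rules of this kind, the matching $O(\epsilon^{-2})$ upper bound is classical [5, 9].

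*Proof.* The notation in this proof is local. Let $m=\lceil\epsilon^{-2/3}\rceil$ and $T=\lceil\epsilon^{-2}\rceil$, and let $e_0,\dots,e_T$ be the coordinate vectors. We construct a function $F$ and then set $f(x)=\epsilon^2F(x/\epsilon)$.

*Step 1: the trajectory.* Fix a smooth nonincreasing function $\sigma$ with $\sigma=1$ on $(-\infty,1]$, $\sigma=0$ on $[2,\infty)$, and $|\sigma'|\le2$. Let $\ell_t=0$ for $t\le0$ and $a_t=0$ for $t<0$. For $t\ge0$ define
$$
a_t=\sigma(\ell_t/m),\qquad\ell_{t+1}=\ell_t+a_t .
$$
Then $a_t=1$ for $0\le t\le m$, and $\sum_ta_t\le3m$. For $t\ge1$, the differences $a_{t-1}-a_t$ lie in $[0,2/m]$ and sum to at most $1$.

Define vectors $y^k$ and $d^k$ by $y^k_j=\ell_{k-j}$ and $d^k_j=a_{k-1-j}$. Then $y^0=d^0=0$ and $y^{k+1}=y^k+d^{k+1}$. Moreover $\min\{k,m\}\le\|d^k\|^2\le3m$. Put
$$
F_0(y)=\int_{y_0}^\infty\sigma(\tau/m)\,d\tau+\frac12\sum_{j=0}^{T-1}(y_j-y_{j+1})^2 .
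$$
Direct differentiation gives, for $0\le k\le T$,
$$
g^k:=\nabla F_0(y^k)=d^k-d^{k+1}=-e_k+h^k .
$$
Here $h^k$ is supported on the indices $j<k-m$, and $\|h^k\|^2\le2/m$. In particular $1\le\|g^k\|^2\le1+2/m$, and
$$
\nu_k:=-(g^k)^Td^{k+1}=\tfrac12\big(\|g^k\|^2+a_k^2\big). \tag{3.13}
$$

*Step 2: the Hessians.* The integral in $F_0$ has third derivative $O(m^{-2})$ and is affine for $y_0\le m$. Hence, for $k<T$,
$$
g^k+\nabla^2F_0(y^k)d^{k+1}=-e_{k+1}-\zeta^k,
$$
where $\|\zeta^k\|=O(m^{-1/2})$, and $\zeta^k=0$ for $k<m$.

Let $E_k=0$ for $k<m$. For $m\le k<T$, write $d=d^{k+1}$ and $\zeta=\zeta^k$, and let
$$
E_k=\frac{\zeta d^T+d\zeta^T}{\|d\|^2}-\frac{(\zeta^Td)\,dd^T}{\|d\|^4}+\frac Am\Big(I-\frac{dd^T}{\|d\|^2}\Big).
$$
Then $E_kd=\zeta$, and the first two terms have norm $O(1/m)$. By (3.13), the component of $g^k$ orthogonal to $d$ has squared norm at least $1-4/m\ge\frac12$. So a large enough absolute constant $A$ gives $(g^k)^TE_kg^k\ge5/m$, while $\|E_k\|=O(1/m)$.

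The matrices $H^k=\nabla^2F_0(y^k)+E_k$ satisfy
$$
g^k+H^kd^{k+1}=-e_{k+1}\ \perp\ \operatorname{span}\{g^k,d^k\}. \tag{3.14}
$$
We claim that $H^k$ is positive definite on this span. For $k=0$, the span is the line through $e_0$, and the curvature on it is $1$. For $k\ge1$, the entries of $g^k$ at $k-1,k,k+1$ are $0,-1,0$. As the integral term is convex, $(g^k)^T\nabla^2F_0(y^k)g^k\ge2$. In the basis $(d^{k+1},g^k)$, the form $H^k$ has the matrix
$$
\begin{pmatrix}\nu_k&-\|g^k\|^2\\-\|g^k\|^2&(g^k)^TH^kg^k\end{pmatrix}.
$$
For $k<m$ its determinant is at least $1$. For $k\ge m$ it is at least $\|g^k\|^2(1+\frac5{2m}-\|g^k\|^2)>0$. Since $\nu_k>0$, the claim holds.

By (3.14), $d^{k+1}$ is therefore the unique minimizer on the span of the model with gradient $g^k$ and Hessian $H^k$. The predicted decrease is $\nu_k/2$.

*Step 3: the function.* Let $\Psi(y)=\frac14\sum_{j=0}^T\sigma(y_j/m)^2$. Its second and third derivatives have norms $O(m^{-2})$ and $O(m^{-3})$. Also $\|\nabla\Psi(y^k)\|^2\le m^{-2}\sum_ta_t^2\le3/m$, and both $\nabla\Psi(y^k)$ and $\nabla^2\Psi(y^k)$ vanish for $k<m$. Define
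$$
\begin{aligned}
F(y)&=F_0(y)+\Psi(y)+\sum_{k=m}^{T-1}\Phi_k(y-y^k),\\
\Phi_k(z)&=\sigma\Big(\frac{8\|z\|^2}m\Big)\Big[-\nabla\Psi(y^k)^Tz+\tfrac12z^T\big(E_k-\nabla^2\Psi(y^k)\big)z\Big].
\end{aligned}
$$
The function $\Phi_k$ vanishes for $\|z\|\ge\sqrt m/2$. By the product rule, its $i$-th derivative has norm $O(m^{-i/2})$ for $0\le i\le3$.

The coordinates of $y^k$ are nondecreasing in $k$. Hence $\|y^k-y^{k'}\|\ge\|d^k\|\ge\sqrt m$ whenever $k'<k$ and $k\ge m$. So the corrections are nonzero only on disjoint open balls, and each ball contains no trajectory point except its center. It follows that $\nabla F(y^k)=g^k$ and $\nabla^2F(y^k)=H^k$ for $k<T$, and that
$$
\|\nabla^2F\|=O(1),\qquad\|\nabla^3F\|=O(m^{-3/2}),\qquad F(0)-\inf F=O(m+T).
$$
The corrections vanish at the trajectory points. Therefore
$$
F(y^k)-F(y^{k+1})=\int_{\ell_k}^{\ell_{k+1}}\sigma(\tau/m)\,d\tau-\tfrac12a_k^2+\tfrac14(1-a_{k+1}^2)=\tfrac14(1+a_k^2)+O(1/m).
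$$
By (3.13), this is $1+O(1/m)$ times the predicted decrease.

*Step 4: scaling.* The function $f(x)=\epsilon^2F(x/\epsilon)$ has $L=O(1)$, $M=O(m^{-3/2}/\epsilon)=O(1)$ and $D=O(1)$. The steps $\epsilon d^{k+1}$ have length at most $\epsilon\sqrt{3m}\le2\epsilon^{2/3}$, so they are feasible. By induction $x_k=\epsilon y^k$, and $\|g_k\|=\epsilon\|g^k\|\ge\epsilon$ for all $k<T$. ∎

## 4 Conclusion

Without its Hessian approximation assumption and its corrector, the original DRSOM is no faster than gradient descent in the worst case. A smaller radius and a diagonal shift give it the optimal rate $\epsilon^{-7/4}$ on the same two directions. An adaptive radius keeps the rate $\epsilon^{-3/2}$ whenever the assumption holds.

We do not know whether the factor $\sqrt\Lambda$ in Theorem 3 can be removed, or whether a radius of order $\epsilon^{3/4}$ would suffice without the shift. Our constants are not optimized, and we have not tested the method numerically.
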